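# Minimax Rates for Concept Envelopes, With or Without a Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept envelope is a low-dimensional subspace of a pretrained embedding that predicts a response and is nearly uncorrelated with its complement. The existing oracle rate covers only subspaces spanned by $s$ atoms of a finite dictionary, and it needs a covariance estimate that is consistent in operator norm. We sharpen each of its three terms, remove both restrictions, and prove matching lower bounds. Suppose that there are $K$ atoms, the embedding has total variance $r$, and an exact envelope exists. The minimax cost of covariance separation is then $s\min(1,\sqrt{rh}/n)$ with $h=\min\{r,\log(eK/s)\}$, whereas the earlier bound is at least $s\sqrt{r/n}$. A cross-fitted penalty remains consistent for $r$ nearly as large as $n^2$, while the plug-in penalty can fail at $r\asymp n$. Taking the whole sphere as the dictionary gives a dimension-free guarantee for the unrestricted estimator. The bounds match up to constants in the covariance terms and up to logarithms in the prediction terms.

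## 1 Introduction

A predictor built on a pretrained embedding can be accurate while discarding much of the related semantic variation. The Concept Envelope method of Anonymous (2027) retains this variation by fitting a subspace together with a nonlinear predictor, with a penalty on the covariance between the subspace and its complement. It adapts the envelopes of linear regression (Cook et al., 2010; 2013).

The main theorem of that paper concerns subspaces spanned by $s$ of $K$ known atoms. Up to logarithms, it bounds the excess penalized risk by

$$O_p\Big(n^{-\frac{\alpha}{2\alpha+s}}+\sqrt{\frac{s\log K}{n}}+\lambda\{s\delta_n+s\delta_n^2\}\Big).\tag{1}$$

Here $\alpha$ is the smoothness of the oracle predictor, $\lambda$ is the penalty weight, and $\delta_n$ is the operator-norm error of the sample covariance. As its authors note, (1) does not cover the dictionary-free estimator of their experiments. It is also uninformative once the total variance of the embedding is comparable to $n$, and it has no accompanying lower bound.

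Our starting point is that **ranking candidate subspaces by their cross-covariance takes far fewer samples than estimating that cross-covariance.** The plug-in penalty cannot exploit this, because it squares its own sampling noise and so favors directions of low variance. An inner product of two independent estimates has no such bias.

**Our contributions.** First, we prove an oracle inequality that improves (1) under weaker distributional conditions and also covers optimization over all subspaces. Second, we show that its terms are minimax optimal. Third, we show that the plug-in penalty cannot attain the optimal rate for finite dictionaries. Table 1 gives the comparison.

*Table 1: Rates in the setting of Theorem 2, with an exact envelope, $\alpha\ge1$ and $rh\le n^2$. The predictor uses $q\le s$ directions; $q=s$ is the setting of (1).*

| Term | Bound (1) | Minimax, $K$ atoms | Minimax, no dictionary |
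|---|---|---|---|
| Prediction | $n^{-\alpha/(2\alpha+s)}$ | $n^{-\min(\alpha/q,1/2)}$ | $n^{-\min(\alpha/q,1/2)}$ |
| Selection | $\sqrt{s\log K/n}$ | $\sqrt{\min\{r,s\log(eK/s)\}/n}$ | $\sqrt{r/n}$ |
| Covariance | at least $\lambda s\sqrt{r/n}$ | $\lambda s\sqrt{rh}/n$ | $\lambda sr/n$ |

**Relation to prior work.** To our knowledge, (1) is the only previous rate for this objective. Debiasing a squared norm is classical. Li & Chen (2012) give unbiased estimators for a squared cross-covariance block, and Ramdas et al. (2016) prove a lower bound for testing one fixed block when the dimension is $O(n)$. A square root of dimension times log-cardinality also appears in group selection for Gaussian means (Butucea et al., 2021). We treat selection among overlapping subspaces under one unknown covariance matrix, in arbitrarily high dimension. Our main lower bound reduces this problem to a divergence calculation of the kind used for principal subspaces (Vu & Lei, 2013).

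On the prediction side, Xu & Yu (2025) prove consistency of networks with a linear bottleneck and no covariance penalty. The exponent $\min(\alpha/q,1/2)$ is the familiar outcome of chaining (see Rakhlin et al., 2017). Dimension-free covers of linear classes appear in Zhang (2002), and the fast exponent $2\alpha/(2\alpha+q)$ is known for composite functions (Baraud & Birgé, 2014; Kohler & Langer, 2021). We use these ideas as ingredients. The new results are the covariance rates and the minimax characterization of the joint objective.

## 2 Cross-Fitted Concept Envelope

Let $(X_i,Y_i)_{i=1}^n$, $n\ge8$, be independent copies of $(X,Y)$, with $X\in\mathbb R^d$ and $\Sigma=\mathrm{Cov}(X)$.

**Subspace parameterization.** A dictionary is a set of at most $K$ unit vectors, where $K\ge s$. By $K=\infty$ we mean the whole unit sphere. Let $\mathcal P$ be the set of orthogonal projectors onto spans of $s$ linearly independent atoms, and write $P^\perp=I-P$. Then

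$$\log|\mathcal P|\le H:=s\log(eK/s).$$

For $K=\infty$, the family $\mathcal P$ contains every projector of rank $s$.

**Population objective.** A pair $(P,f)$ is *feasible* if $P\in\mathcal P$ and $f$ is a measurable function of $Px$. Put

$$R(f)=\mathbb E\,\ell(Y,f(X)),\qquad \mathcal C(P)=\|P\Sigma P^\perp\|_F^2,\qquad M_\lambda=\inf_{\text{feasible}}\{R(f)+\lambda\mathcal C(P)\}.$$

For $\lambda>0$, the quantity bounded in (1) is the excess objective

$$\mathcal E(P,f)=R(f)+\lambda\mathcal C(P)-M_\lambda .$$

Define the *envelope defect* $\eta=(M_\lambda-M_0)/\lambda$. It satisfies $0\le\eta\le s\|\Sigma\|_{\rm op}^2$. It is zero when a risk-optimal candidate has zero penalty, as in the semantic model of Anonymous (2027, Propositions 1 and 2). We then call the envelope *exact*.

**Predictor class.** Fix $q\le s$ and let $\mathcal H$ be an $\alpha$-Hölder ball of functions $\mathbb R^q\to[-1,1]$. A class $\mathcal G$ of functions $\mathbb R^q\to[-1,1]$ is a *smooth sieve* if it is within Hausdorff distance $1/n$ of $\mathcal H$ in the supremum norm on $\Omega_n=[-\log n,\log n]^q$. One example is $\mathcal H$ itself. By universal approximation, another is the set of clipped ReLU networks of a sufficiently large architecture that lie within $1/n$ of $\mathcal H$ on $\Omega_n$. Set

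$$\mathcal F_P=\{x\mapsto g(B^\top x):\ g\in\mathcal G,\ B^\top B=I_q,\ PB=B\}.$$

**Estimator.** Let $D_i=(X_{2i-1}-X_{2i})/\sqrt2$. Let $\widehat\Sigma_1$ and $\widehat\Sigma_2$ average $D_iD_i^\top$ over two disjoint sets of $\lfloor n/4\rfloor$ indices. Define

$$\widetilde{\mathcal C}(P)=\langle P\widehat\Sigma_1P^\perp,\,P\widehat\Sigma_2P^\perp\rangle_F,$$

$$(\widehat P,\widehat f)\in\arg\min_{P\in\mathcal P,\ f\in\mathcal F_P}\Big\{\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i))+\lambda\widetilde{\mathcal C}(P)\Big\}.\tag{2}$$

The *plug-in* version takes both $\widehat\Sigma_k$ equal to the usual sample covariance. It is estimator (5) of Anonymous (2027) when $K<\infty$, and their unrestricted estimator (4) when $K=\infty$, with the predictor class above. We assume measurable minimizers and write $\widehat{\mathcal E}=\mathcal E(\widehat P,\widehat f)$.

## 3 Theoretical Analysis

We bound $\widehat{\mathcal E}$, show that the bound is optimal, and then compare the two penalties. The law and the parameters $d,K,s,\lambda$ may all vary with $n$. The symbol $\widetilde O_p$ hides a power of $\log n$.

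### 3.1 Statistical Complexity With and Without a Dictionary

Appendix A.1 states the conditions. They involve a bound $r$ on $\mathbb E\|X\|^2$, a covariance error $\delta_n$, and a concentration constant $\kappa$ for quadratic forms. The operator-norm error is always a valid choice of $\delta_n$, but $\delta_n$ need not tend to zero. Both $r$ and $\kappa$ may be infinite.

Write $\beta=\min(\alpha,1)$ and $\bar H=\min(H,n)$, and define

$$a_n=n^{-\min(\alpha/q,\,1/2)},\qquad b_n=\min\Big(1,\frac r{\bar H}\Big)^{\beta/2}\sqrt{\frac{\bar H}n},$$

$$\epsilon_n=\min\Big\{\sqrt s\,\delta_n,\ \kappa\Big(\sqrt{\frac Hn}+\frac Hn\Big)\Big\}.$$

**Theorem 1 (Oracle rate for any dictionary).** *Let $K\le\infty$ and let $\mathcal G$ be a smooth sieve. Under Conditions 1–4,*

$$\widehat{\mathcal E}=\widetilde O_p(a_n+b_n)+O_p\big(\lambda\epsilon_n\{\sqrt\eta+\sqrt s\,\delta_n\}\big).\tag{3}$$

*The plug-in version satisfies (3) with $\kappa=\infty$.*

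The distributional assumptions behind (1) imply ours for the plug-in version, with $q=s$ and $r=\kappa=\infty$. Even in that case, $a_n$ is polynomially smaller than the first term of (1), and the other terms are no larger in order. For an exact envelope, the term $\lambda s\delta_n$ disappears. Cross-fitting then replaces one factor of $\delta_n$ by a quantity that does not involve $r$.

The gain in the first term uses the smooth sieve. The gain in the covariance term does not depend on the predictor class.

For normalized embeddings, no further assumption on the tails or covariance of $X$ is needed.

**Corollary 1 (Unrestricted estimator).** *Suppose $\|X\|\le1$ and $K=\infty$. Under Condition 1 and the loss assumptions in Condition 2, the plug-in version satisfies, uniformly in $d$ and $s$,*

$$\widehat{\mathcal E}=\widetilde O_p(a_n+n^{-\beta/2})+O_p\big(\lambda\{\sqrt{\eta/n}+1/n\}\big).$$

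The prediction terms become faster when the risk is curved around the oracle predictor $f_\star$. Suppose that, for constants $c_1,c_2>0$ and all $|a|\le1$,

$$c_1\{a-f_\star(X)\}^2\le\mathbb E[\ell(Y,a)-\ell(Y,f_\star(X))\mid X]\le c_2\{a-f_\star(X)\}^2.\tag{4}$$

When $f_\star$ is the Bayes predictor, (4) holds for logistic loss and for squared loss with a bounded response.

**Proposition 1 (Fast rate).** *Assume Conditions 1–4, (4) and $\eta=0$. Let $H'=H$ if $K<\infty$ and $H'=d$ otherwise, and suppose $H'\le n$. Let $\mathcal G\subset\mathcal H$ be a minimal $n^{-\alpha/(2\alpha+q)}$-net in the supremum norm on $\Omega_n$. Then*

$$\widehat{\mathcal E}=\widetilde O_p\big(n^{-2\alpha/(2\alpha+q)}+H'/n\big)+O_p(\lambda\epsilon_n\sqrt s\,\delta_n).$$

### 3.2 Minimax Optimality

Given a dictionary, let $\mathfrak M(r,\bar\eta)$ be the class of laws with the following properties:

- Condition 1 holds, $\mathbb E|\ell(Y,0)|<\infty$, and $\eta\le\bar\eta$.
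- $X=\Sigma^{1/2}Z$, where $Z$ has independent standardized coordinates of $\psi_2$-norm at most 2. This includes centered Gaussian vectors.
- $\|\Sigma\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma\le r$.

Put $h=\min\{r,\log(eK/s)\}$ and

$$\Psi_n=a_n+b_n+\lambda\sqrt{\frac{\bar\eta\,sh}{n}}+\lambda s\min\Big(1,\frac{\sqrt{rh}}n\Big).$$

**Theorem 2 (Minimax rate).** *Let $K\ge2s$, $s\le r<\infty$, $sh\le n$ and $0\le\bar\eta\le s$.*

*(a) For every $d$, every dictionary and every $L$-Lipschitz loss, $\widehat{\mathcal E}=\widetilde O_p(\Psi_n)$ uniformly over $\mathfrak M(r,\bar\eta)$. The logarithms multiply only $a_n+b_n$. The estimator is (2) with a smooth sieve, with the penalty dropped if $rh>n^2$. For $K=\infty$, the plug-in version attains the same rate.*

*(b) Let $\ell(y,a)=|y-a|$ and $K<\infty$. There are a dimension $d$ and a dictionary of at most $K$ atoms such that*

$$\inf_{(\widehat P,\widehat f)}\ \sup_{\mathfrak M(r,\bar\eta)}\ \mathbb P\{\mathcal E(\widehat P,\widehat f)\ge c\Psi_n\}\ge c.$$

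*The infimum is over all estimators with feasible values, and $c>0$ depends only on $q$ and the Hölder ball. For $K=\infty$ and $\bar\eta=0$, the same holds with the whole sphere as dictionary.*

For fixed $s$ and $\lambda$, the covariance terms thus vanish exactly when $rh=o(n^2)$. A dictionary of polynomial size permits $r$ of order nearly $n^2$. Without a dictionary, $r=o(n)$ is necessary.

### 3.3 Gap Between Plug-In and Cross-Fitted Separation

No sharper analysis of the original penalty could give Theorem 2(a) for finite dictionaries, as two atoms already show.

**Proposition 2 (Plug-in failure).** *Let $s=q=1$, let the dictionary be $\{e_1,e_2\}$, and use absolute loss with $0\in\mathcal G$. Suppose $n,d\to\infty$. There are laws in $\mathfrak M(d,0)$ under which, with probability tending to one, the plug-in version selects the wrong atom and has*

$$\widehat{\mathcal E}\ge\frac\lambda{64}\min(1,d/n).$$

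*If $d=o(n^2)$, the cross-fitted version selects the correct atom under the same laws with probability tending to one.*

## 4 Discussion

A dictionary is unnecessary for consistency when the total variance is small relative to $n$. Its statistical value is to extend that range to nearly $n^2$, and the plug-in penalty forfeits this gain.

The results have limits. They concern global minimizers with $q$ and $\alpha$ known. The lower bounds use absolute loss and a least favorable dictionary, and for $K=\infty$ they do not cover the term involving $\bar\eta$. The hard instances for the covariance terms have an uninformative response, so faster rates may be possible under a signal-strength assumption. These instances do satisfy (4), so curvature alone cannot improve those terms.

## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked, and no experiments were run.

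## References

Anonymous. Concept Envelope Model. Submission to *ICLR*, 2027.

Y. Baraud and L. Birgé. Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 2014.

C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042, 2021.

R. D. Cook, B. Li, and F. Chiaromonte. Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, 20, 2010.

R. D. Cook, I. S. Helland, and Z. Su. Envelopes and partial least squares regression. *Journal of the Royal Statistical Society B*, 75, 2013.

M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics*, 49, 2021.

V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23, 2017.

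J. Li and S. X. Chen. Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*, 40, 2012.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 2017.

A. Ramdas, D. Isenberg, A. Singh, and L. Wasserman. Minimax lower bounds for linear independence testing. arXiv:1601.06259, 2016.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41, 2013.

S. Xu and Z. Yu. Neural networks perform sufficient dimension reduction. *AAAI*, 2025. arXiv:2412.19033.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.

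## A Proofs

### A.1 Conditions for Theorem 1

Members of $\mathcal H$ have all partial derivatives of order less than $\alpha$ bounded by $C_g$. Those of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $C_g$. In particular, $|g(z)-g(z')|\le C\|z-z'\|^\beta$. Let $\mathcal V$ be the set of unit vectors in the ranges of members of $\mathcal P$.

**Condition 1 (Smooth oracle).** *The value $M_\lambda$ is attained at a pair $(P_\star,f_\star)$ with $f_\star(x)=g_\star(B_\star^\top x)$, where $g_\star\in\mathcal H$, $B_\star^\top B_\star=I_q$ and $P_\star B_\star=B_\star$.*

**Condition 2 (Loss and tails).** *The loss $\ell(y,\cdot)$ is $L$-Lipschitz on $[-1,1]$, and $\mathbb E|\ell(Y,0)|<\infty$. Moreover, $\|v^\top X\|_{\psi_2}\le\sigma$ for $v\in\mathcal V$, and $\mathbb E\|X\|^2\le r\in[1,\infty]$.*

**Condition 3 (Cross-covariance error).** *The matrices $E_k(P)=P(\widehat\Sigma_k-\Sigma)P^\perp$ satisfy*

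$$\max_{k=1,2}\ \sup_{P\in\mathcal P}\|E_k(P)\|_F=O_p(\sqrt s\,\delta_n).$$

**Condition 4 (Quadratic forms).** *For some $\kappa\in(0,\infty]$, every $P\in\mathcal P$ and every matrix $Q=PQP^\perp$,*

$$\|D_1^\top QD_1-\mathbb ED_1^\top QD_1\|_{\psi_1}\le\kappa\|Q\|_F.$$

The bound 1 on predictions is a choice of scale. Since $E_k(P)$ has rank at most $s$, an operator-norm error of $O_p(\delta_n)$ implies Condition 3. Condition 4 is vacuous for $\kappa=\infty$.

Below, $c$ and $C$ denote positive constants that may change between lines. They depend only on the fixed quantities $q,\alpha,C_g,L,\sigma$, and on $c_1,c_2$ where (4) is assumed. We write $\mathbb P_n$ for the empirical measure. The Bernstein, Hanson–Wright, Sudakov and Dudley inequalities, and the bounds on Gaussian matrices, can be found in Vershynin (2018).

### A.2 Proof of Theorem 1

*Proof.* Let $\mathcal F=\bigcup_P\mathcal F_P$ and

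$$A_{\rm pred}=\sup_{f\in\mathcal F}\big|(\mathbb P_n-\mathbb P)\{\ell(Y,f(X))-\ell(Y,0)\}\big|.$$

Choose $g_0\in\mathcal G$ within $1/n$ of $g_\star$ on $\Omega_n$, and put $f_0(x)=g_0(B_\star^\top x)$. Condition 2 gives $\mathbb P(B_\star^\top X\notin\Omega_n)\le C/n$, so $R(f_0)\le R(f_\star)+C/n$.

Compare $(\widehat P,\widehat f)$ with $(P_\star,f_0)$ in (2). By Lemma 2, with $\Xi=O_p(1)$,

$$\widehat{\mathcal E}\le2A_{\rm pred}+\frac Cn+\lambda\Xi\epsilon_n\Big\{\mathcal C(\widehat P)^{1/2}+\mathcal C(P_\star)^{1/2}+2\sqrt s\,\delta_n\Big\}.$$

Every feasible pair has $R(f)\ge M_0$, and hence $\mathcal C(P)\le\eta+\mathcal E(P,f)/\lambda$. Therefore

$$\widehat{\mathcal E}\le2A_{\rm pred}+\frac Cn+2\lambda\Xi\epsilon_n(\sqrt\eta+\sqrt s\,\delta_n)+\Xi\epsilon_n(\lambda\widehat{\mathcal E})^{1/2}.$$

The last term is at most $\widehat{\mathcal E}/2+\lambda\Xi^2\epsilon_n^2/2$, and $\epsilon_n^2\le\epsilon_n\sqrt s\,\delta_n$. Rearranging and applying Lemma 1 proves (3). □

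**Lemma 1 (Prediction deviation).** *Under Condition 2, $\mathbb EA_{\rm pred}\le C(\log n)^{1+q/2}(a_n+b_n)$.*

*Proof.* We first reduce to smooth functions on a cube. Let $\Pi$ be the projection onto $\Omega_n$, and let

$$\psi(z)=\min\{1,(\|z\|_\infty-\log n+1)_+\}.$$

This function is 1-Lipschitz and equals 1 outside $\Omega_n$. For every admissible $B$,

$$\mathbb E\psi(B^\top X)\le2q\,e^{-(\log n-1)^2/\sigma^2}\le C/n.$$

Each $g\in\mathcal G$ has a $\bar g\in\mathcal H$ with $|g-\bar g\circ\Pi|\le1/n+2\psi$ everywhere. Let $\mathcal F_0$ consist of all functions $\bar g(\Pi B^\top x)$ and $\psi(B^\top x)$. Using $\mathbb P_n\psi=(\mathbb P_n-\mathbb P)\psi+\mathbb P\psi$, symmetrization and contraction give

$$\mathbb EA_{\rm pred}\le C\,\mathrm{Rad}_n(\mathcal F_0)+C/n,$$

where $\mathrm{Rad}_n$ is the expected Rademacher complexity.

Next we cover the directions. Put $\|v\|_n^2=\mathbb P_n(v^\top X)^2$ and $\widehat\sigma=\sup_{v\in\mathcal V}\|v\|_n$. For $K<\infty$, take a $1/2$-net of the unit sphere of each candidate range. These nets have at most $e^H5^s$ points in total, and $\widehat\sigma$ is at most twice the maximum over them. Each point satisfies $\mathbb E\exp(n\|v\|_n^2/\sigma^2)\le2^n$. Since $s\le H$, Jensen's inequality yields

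$$\mathbb E\widehat\sigma^2\le C(1+H/n).\tag{5}$$

The covering numbers of $\mathcal V$ obey

$$\log N(\mathcal V,\|\cdot\|_n,u)\le\min\Big\{H+s\log\Big(1+\frac{2\widehat\sigma}u\Big),\ \frac{C\,\mathbb P_n\|X\|^2}{u^2}\Big\}.\tag{6}$$

The first bound is volumetric. The second is Sudakov's inequality for the process $v\mapsto n^{-1/2}\sum_i\xi_iv^\top X_i$ with standard normal $\xi_i$, whose expected supremum is at most $(\mathbb P_n\|X\|^2)^{1/2}$.

Moving each column of $B$ by at most $u$ in $\|\cdot\|_n$ moves a member of $\mathcal F_0$ by at most $Cu^\beta$ in $L_2(\mathbb P_n)$. The supremum-norm entropy of $\mathcal H$ on $\Omega_n$ at scale $t$ is at most $C(\log n)^qt^{-q/\alpha}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Together with (5) and (6), this gives, for $n^{-1/2}\le t\le1$,

$$\mathbb E\log N(\mathcal F_0,L_2(\mathbb P_n),t)\le C(\log n)^q\{t^{-q/\alpha}+J(t)\}.$$

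Here $J(t)=\min(H,rt^{-2/\beta})$ if $H\le n$, and $J(t)=rt^{-2/\beta}$ otherwise.

Let $\gamma=a_n+b_n$. We may assume $\gamma<1$, since $A_{\rm pred}\le2L$. For $\gamma\le t\le1$ we have $t^{2-q/\alpha}\le na_n^2$. We also have $t^2J(t)\le nb_n^2$:

- If $H\le n$, then $t^2J(t)\le\min(H,H^{1-\beta}r^\beta)=nb_n^2$.
- If $H>n$, then $r=nb_n^{2/\beta}$, and $t^2J(t)=rt^{2-2/\beta}\le nb_n^2$ because $t\ge b_n$.

Dudley's entropy integral, truncated at $\gamma$, now gives

$$\mathrm{Rad}_n(\mathcal F_0)\le C\gamma+C(\log n)^{q/2}\int_\gamma^1\frac{a_n+b_n}t\,dt\le C(\log n)^{1+q/2}\gamma.\qquad\square$$

**Lemma 2 (Relative error of the penalty).** *Under Conditions 3 and 4, there is $\Xi=O_p(1)$ such that, for all $P\in\mathcal P$,*

$$|\widetilde{\mathcal C}(P)-\mathcal C(P)|\le\Xi\,\epsilon_n\{\mathcal C(P)^{1/2}+\sqrt s\,\delta_n\}.$$

*For the plug-in version this holds with $\kappa=\infty$.*

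*Proof.* With $\Sigma_P=P\Sigma P^\perp$,

$$\widetilde{\mathcal C}(P)-\mathcal C(P)=\langle\Sigma_P,E_1(P)\rangle+\langle\Sigma_P,E_2(P)\rangle+\langle E_2(P),E_1(P)\rangle.$$

For either version, Cauchy–Schwarz and Condition 3 give the claim with $\sqrt s\,\delta_n$ in place of $\epsilon_n$.

Now take the cross-fitted version with $\kappa,H<\infty$. For fixed $Q=PQP^\perp$, the quantity $\langle Q,E_k(P)\rangle$ averages $\lfloor n/4\rfloor$ independent copies of $D_1^\top QD_1-\mathbb ED_1^\top QD_1$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|\langle Q,E_k(P)\rangle|\le C\kappa\|Q\|_F(\sqrt{t/n}+t/n).$$

Apply this to the first two terms with $Q=\Sigma_P$. Apply it to the third with $Q=E_2(P)$, conditionally on $\widehat\Sigma_2$, which is independent of $\widehat\Sigma_1$. With $t=zH$ and $z>1$, all these bounds hold for all $P$ with probability at least $1-6e^{1-z}$. Condition 3 bounds $\|E_2(P)\|_F$ uniformly. This proves the claim with the second entry of the minimum that defines $\epsilon_n$. □

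### A.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Condition 2 holds with $\sigma=2$ and $r=1$. The averages $\mathbb P_nXX^\top$ and $\mathbb P_nX$ have mean squared errors at most $1/n$, in the Frobenius and Euclidean norms respectively. The sample covariance therefore has Frobenius error $O_p(n^{-1/2})$. Apply Theorem 1 with $\delta_n=(sn)^{-1/2}$. □

*Proof of Proposition 1.* Put $\tau=n^{-\alpha/(2\alpha+q)}$. Write $\xi_f=\ell(Y,f(X))-\ell(Y,f_\star(X))$ and $\Delta(f)=\mathbb P\xi_f$. For $|f|\le1$, we have $|\xi_f|\le2L$, and (4) gives $\mathbb P\xi_f^2\le L^2\Delta(f)/c_1$.

Replace the columns of $B$ by points of an $n^{-1/\beta}$-net of the unit sphere of its candidate range. If $K=\infty$, use a single net of the sphere in $\mathbb R^d$; the proof of (5) then works with $d$ in place of $H$. This produces a finite class $\mathcal F'$ with

$$\log|\mathcal F'|\le C(\log n)^q(\tau^{-q/\alpha}+H').$$

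Every $f\in\mathcal F$ has an $f'\in\mathcal F'$ with $(\mathbb P_n+\mathbb P)|f-f'|\le C(1+\widehat\sigma)/n$. Bernstein's inequality and a union bound over $\mathcal F'$ therefore give, for all $f\in\mathcal F$,

$$|(\mathbb P_n-\mathbb P)\xi_f|\le\tfrac12\Delta(f)+\zeta,\qquad\zeta=\widetilde O_p(\tau^2+H'/n).$$

By (4), some $f_0\in\mathcal F_{P_\star}$ has $\Delta(f_0)\le C(\tau^2+1/n)$. Since $\eta=0$, we have $\mathcal C(P_\star)=0$ and $\widehat{\mathcal E}=\Delta(\widehat f)+\lambda\mathcal C(\widehat P)$. Comparing with $(P_\star,f_0)$ in (2) and using Lemma 2,

$$\tfrac12\Delta(\widehat f)+\lambda\mathcal C(\widehat P)\le\tfrac32\Delta(f_0)+2\zeta+\lambda\Xi\epsilon_n\{\mathcal C(\widehat P)^{1/2}+2\sqrt s\,\delta_n\}.$$

Finally, use $2\Xi\epsilon_n\mathcal C(\widehat P)^{1/2}\le\mathcal C(\widehat P)+\Xi^2\epsilon_n^2$ and rearrange. □

### A.4 Proof of Theorem 2(a)

*Proof.* Laws in $\mathfrak M(r,\bar\eta)$ satisfy Condition 2 with an absolute constant $\sigma$. Since $sh\le n$ implies $\min(r,H)\le n$, Lemma 3 gives $\delta_n=\sqrt{r/n}$ and $\kappa\le C$.

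If $h=r$, the first entry in the definition of $\epsilon_n$ equals $\sqrt{sh/n}$. Otherwise $H=sh\le n$, and the second entry is at most $C\sqrt{sh/n}$. In both cases the covariance term of (3) is

$$O_p\big(\lambda\sqrt{\bar\eta sh/n}+\lambda s\sqrt{rh}/n\big).$$

For $K=\infty$ we have $h=r\le n$, so the argument also covers the plug-in version.

If $rh>n^2$, the penalty is dropped. Then $R(\widehat f)\le R(f_\star)+2A_{\rm pred}+C/n$ and $\mathcal C(\widehat P)\le s$, so Lemma 1 gives the claim. □

**Lemma 3 (Sub-Gaussian embeddings).** *Let $X$ be centered, with $\|v^\top X\|_{\psi_2}\le\sigma(v^\top\Sigma v)^{1/2}$ for all $v$. Suppose $\|\Sigma\|_{\rm op}\le1$, $\operatorname{tr}\Sigma\le r$ and $\min(r,H)\le n$.*

*Then Condition 3 holds with $\delta_n=\sqrt{r/n}$ for the cross-fitted version, and also for the plug-in version if $r\le n$. Condition 4 holds with $\kappa=C\sqrt s$, and with $\kappa=C$ for laws in $\mathfrak M(r,\bar\eta)$.*

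*Proof.* The vector $D_1$ satisfies the same assumptions with $\sqrt2\sigma$ in place of $\sigma$. For such vectors, Koltchinskii & Lounici (2017) prove

$$\mathbb E\|\widehat\Sigma_k-\Sigma\|_{\rm op}\le C(\sqrt{r/n}+r/n);$$

see also Vershynin (2018, Theorem 9.2.4). This settles the case $r\le n$. For the plug-in version, subtracting the sample mean adds only $O_p(r/n)$.

If $H\le n<r$, then $\|\widehat\Sigma_k\|_{\rm op}=O_p(r/n)$. Applied to the $D_i$, (5) gives $\sup_P\|P\widehat\Sigma_kP\|_{\rm op}=O_p(1)$. Hence, uniformly in $P$,

$$\|E_k(P)\|_{\rm op}\le\|P\widehat\Sigma_kP\|_{\rm op}^{1/2}\|\widehat\Sigma_k\|_{\rm op}^{1/2}+1=O_p(\sqrt{r/n}).$$

For Condition 4, expand $Q$ in its at most $s$ singular pairs. A product of two sub-Gaussian variables is sub-exponential, and the singular values sum to at most $\sqrt s\|Q\|_F$. This gives $\kappa=C\sqrt s$. With independent coordinates, the Hanson–Wright inequality gives the sharper bound $C\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F\le C\|Q\|_F$. □

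### A.5 Proof of Theorem 2(b)

We use three standard facts.

**(F1)** If $N\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log N$, then every test among them errs with probability at least $0.15$ under one of them. This follows from Birgé's lemma (Massart, 2007, Corollary 2.18).

**(F2)** For $k\ge2$ and $t\ge1$, there is a code in $\{1,\dots,k\}^t$ with at least $k^{t/4}$ words and Hamming distances greater than $t/8$. Greedy selection gives one, because a ball of radius $t/8$ has at most $2^{0.55t}k^{t/8}\le k^{3t/4}$ words.

**(F3)** For $p\ge2$, the unit sphere of $\mathbb R^p$ contains $2^{p-1}$ points at mutual distances at least $1/2$. Indeed, a maximal such set projects to a $1/2$-cover of the unit ball of $\mathbb R^{p-1}$.

*Proof.* It suffices to treat the four terms of $\Psi_n$ separately and then use the construction for the largest.

In Steps 1–3, $Y$ is uniform on $[-1,1]$ and independent of $X$. Thus Condition 1 holds with $f_\star=0$, and

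$$\eta=\min_{P\in\mathcal P}\mathcal C(P),\qquad\mathcal E(P,f)\ge\lambda\{\mathcal C(P)-\eta\}.$$

In these steps $X$ is Gaussian, with dimension at most $Cr$ and $\|\Sigma\|_{\rm op}\le C$. Multiplying $X$ by a small absolute constant enforces the covariance constraints of $\mathfrak M$ and scales $\mathcal C$ down by a constant. We leave this rescaling implicit.

Let $m=3\lceil r\rceil$. Steps 1 and 2 use the dictionary and projectors $P_1,\dots,P_N$ of Lemma 4, placed in the first $m$ coordinates.

*Step 1: the last term of $\Psi_n$, for $K<\infty$.* Let $p=100m$ and $0<\theta\le1/2$. For an $m\times p$ matrix $G$ and an index $j$, define $X=(U,V)$ by

$$U=P_j\xi+(I_m-P_j)\big(\sqrt{1-\theta}\,\xi+\sqrt{\theta/p}\,GV\big),$$

where $\xi\sim N(0,I_m)$ and $V\sim N(0,I_p)$ are independent. The component $P_jU=P_j\xi$ is independent of the rest of $X$. Hence $\mathcal C(P_j)=0$ and $\eta=0$.

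Call $G$ *regular* if all singular values of $G/\sqrt p$ lie in $[1/2,3/2]$. In that case $\|\Sigma\|_{\rm op}\le5$, and every candidate $P$ satisfies

$$\mathcal C(P)\ge\|P\,\mathrm{Cov}(U,V)\|_F^2\ge\frac\theta4\|P(I_m-P_j)\|_F^2=\frac\theta8\|P-P_j\|_F^2.\tag{7}$$

Draw $G$ once, with independent standard normal entries. It is regular with probability at least $1-2e^{-8}>0.99$. Let $\mathbb Q_j$ be the resulting mixture law of the whole sample.

The $p\times n$ data matrix $\mathbf V$ has the same law under every $\mathbb Q_j$. Given $\mathbf V$, the $m\times n$ data matrix $\mathbf U$ is centered Gaussian with covariance

$$\Lambda_j=P_j\otimes I_n+(I_m-P_j)\otimes T,\qquad T=(1-\theta)I_n+\frac\theta p\mathbf V^\top\mathbf V\succeq\tfrac12I_n.$$

The determinant of $\Lambda_j$ does not depend on $j$, and its inverse is obtained by replacing $T$ with $T^{-1}$. The conditional divergence is therefore

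$$\tfrac12\{\operatorname{tr}(\Lambda_j^{-1}\Lambda_i)-mn\}=\tfrac12\{s-\operatorname{tr}(P_iP_j)\}\operatorname{tr}(T+T^{-1}-2I_n)\le s\|T-I_n\|_F^2.$$

The inequality uses $T+T^{-1}-2I_n=T^{-1}(T-I_n)^2$. Averaging over $\mathbf V$,

$$\mathrm{KL}(\mathbb Q_i,\mathbb Q_j)\le s\theta^2n(n+1)/p.$$

Take $\theta=c\min(1,\sqrt{ph}/n)$, with $c$ small enough that this is at most $\frac12\log N$.

Apply (F1) to the test that returns the $P_j$ nearest to $\widehat P$. For some $j$, the event $\|\widehat P-P_j\|_F^2\ge cs$ has $\mathbb Q_j$-probability at least $0.15$. It therefore has probability at least $0.14$ for some fixed regular $G$. By (7), the excess objective on this event is at least $c\lambda s\min(1,\sqrt{rh}/n)$.

*Step 2: the defect term.* If $\bar\eta<sh/n$, this term is at most $\lambda sh/n$, which Step 1 covers because $h\le\min(r,n)$. Otherwise put $\rho=\frac12\sqrt{\bar\eta/s}$ and $\tau=c\sqrt{h/n}$, so that $\tau\le\rho\le1/2$. Under hypothesis $j$, let $X$ be centered Gaussian with covariance

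$$\Sigma^{(j)}=\begin{pmatrix}I_m&F_j\\F_j&I_m\end{pmatrix},\qquad F_j=\rho I_m-\tau P_j.$$

For every candidate $P$,

$$\mathcal C(P)=\operatorname{tr}(PF_j^2)=s\rho^2-(2\rho\tau-\tau^2)\operatorname{tr}(PP_j).$$

Hence $\eta=\mathcal C(P_j)\le\bar\eta$ and $\mathcal C(P)-\eta\ge\frac12\rho\tau\|P-P_j\|_F^2$.

All eigenvalues of $\Sigma^{(j)}$ lie in $[1/2,3/2]$. The sample divergences are thus at most $Cn\|\Sigma^{(i)}-\Sigma^{(j)}\|_F^2\le Cns\tau^2$, which is at most $\frac12\log N$ for small $c$. Now (F1) gives the lower bound $c\lambda s\rho\tau$, which is of order $\lambda\sqrt{\bar\eta sh/n}$.

*Step 3: the last term of $\Psi_n$, for $K=\infty$.* Here $h=r$. Also $\eta=0$, because spans of eigenvectors are candidates. Let $d=m$ and $\nu=C_1(n+d)$, for a large absolute integer $C_1$. Draw a precision matrix $\Theta$ from the Wishart law $W_d(\nu,I/\nu)$, and then draw $X_i\sim N(0,\Theta^{-1})$. The posterior of $\Theta$ is $W_d(\nu+n,\Lambda)$, where $\Lambda=(\nu I+\sum_iX_iX_i^\top)^{-1}$.

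By the singular-value bounds for Gaussian matrices, $C_1$ can be chosen so that the events

$$\mathcal A_1=\{\tfrac12I\preceq\Theta\preceq2I\},\qquad\mathcal A_2=\{\Lambda\succeq I/(2\nu)\}$$

hold together with probability at least $0.999$.

Condition on data in $\mathcal A_2$, and work in an orthonormal basis adapted to $\widehat P$. Each entry of $\Theta$ has posterior variance

$$(\nu+n)(\Lambda_{ii}\Lambda_{jj}+\Lambda_{ij}^2)\ge1/(4\nu).$$

So $S=\|\widehat P\Theta\widehat P^\perp\|_F^2$ has posterior mean at least $s(d-s)/(4\nu)\ge sd/(8\nu)$.

Under the posterior, each entry is a quadratic polynomial in Gaussian variables. By hypercontractivity, its $L_4$ norm is at most three times its $L_2$ norm. Minkowski's inequality then gives $\|S\|_{L_2}\le9\,\mathbb ES$. By the Paley–Zygmund inequality, $S\ge sd/(16\nu)$ with posterior probability at least $1/324$. This event and $\mathcal A_1$ therefore hold together with probability at least $0.999/324-0.001>0.002$.

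For symmetric $Q$ we have $\|PQ-QP\|_F^2=2\|PQP^\perp\|_F^2$. Moreover, $P\Theta-\Theta P=-\Theta(P\Sigma-\Sigma P)\Theta$. On $\mathcal A_1$ it follows that $\mathcal C(\widehat P)\ge S/16$. Consequently, some fixed $\Theta\in\mathcal A_1$ gives $\mathcal C(\widehat P)\ge cs\min(1,r/n)$ with probability at least $0.002$.

*Step 4: the terms $a_n$ and $b_n$.* Now $X$ is Gaussian with covariance proportional to the identity, so $\mathcal C\equiv0$ and $\eta=0$. Let $\phi$ denote clipping to $[-1,1]$. Fix $0<b\le1$, $0<w\le1/4$ and a function $f$ with $|f|\le1$. Given $X=x$, let $Y$ be uniform on $[-b,b]$ with probability $w$, and let

$$\mathbb P(Y=\pm1\mid X=x)=\tfrac12\{1-w\pm w\phi(f(x)/b)\}.$$

The conditional risk of a prediction $a$ is convex. Its derivative is $w\{\phi(a/b)-\phi(f(x)/b)\}$ for $|a|<1$, and $\operatorname{sign}(a)$ for $|a|>1$. Thus $f$ is a Bayes predictor. Integrating the derivative gives, for any $f'$,

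$$R(f')-R(f)\ge\frac{wb}2\,\|\phi(f'/b)-\phi(f/b)\|_{L_2}^2.$$

Both point masses are at least $1/4$. The chi-square bound then shows that the divergence between two such laws is at most $8w^2$ per observation.

Let $1\le J\le n$. Suppose that we have at least $\max(2,e^{cJ})$ functions $f$ of the form required by Condition 1, and that their transforms $\phi(f/b)$ are $c$-separated in $L_2$. Taking $w$ to be a small multiple of $\sqrt{J/n}$ and applying (F1) gives the lower bound

$$c\,b\sqrt{J/n}.\tag{8}$$

For $a_n$, take $X\sim N(0,I_s)$ and the coordinate dictionary. Divide $[0,1]^q$ into $J=k^q$ equal cubes. Each cube carries either zero or a rescaled copy of a fixed smooth bump of height $b=ck^{-\alpha}$, according to a binary code from (F2). For small $c$ these functions lie in $\mathcal H$. Their transforms are $c$-separated, because the Gaussian density is bounded below on $[0,1]^q$. The choices $k=1$ and $k=\lfloor n^{1/q}\rfloor$ in (8) give $cn^{-1/2}$ and $cn^{-\alpha/q}$.

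For $b_n$, put $p=\lceil\bar H/s\rceil+1$ and $d=sp$, so that $\bar H\le d\le3\bar H$. Let $X\sim N(0,\gamma^2I_d)$ with $\gamma^2=\min(1,r/d)$. Split $\mathbb R^d$ into $s$ orthogonal blocks of dimension $p$. In block $j$, place $k=\min(\lfloor K/s\rfloor,2^{p-1})$ atoms $u_{j1},\dots,u_{jk}$ from (F3). Then $k\ge2$ and $s\log k\ge c\bar H$.

For words $\omega$ of a length-$s$ code from (F2), put $v_\omega=s^{-1/2}\sum_ju_{j\omega_j}$. These unit vectors lie in $\mathcal V$. Their squared distances are at least $1/32$, so their inner products are at most $63/64$.

Fix a bounded, smooth, nondecreasing function $g$ with bounded derivatives and $g(z)=z$ on $[-1,1]$. With one small constant $c_0$, set $b=c_0\gamma^\beta$ and

$$f_\omega(x)=\begin{cases}b\,\phi(v_\omega^\top x/\gamma),&\alpha\le1,\\ c_0\,g(v_\omega^\top x),&\alpha>1.\end{cases}$$

Both links lie in $\mathcal H$. Completing $v_\omega$ to an orthonormal $q$-frame in its candidate range verifies Condition 1. In both cases $\phi(f_\omega(x)/b)=\phi(v_\omega^\top x/\gamma)$.

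Let $Z,Z'$ be standard normal with correlation $\varrho$. Since $\phi$ is odd, its Hermite expansion gives $\mathbb E\phi(Z)\phi(Z')\le\max(\varrho,0)\,\mathbb E\phi(Z)^2$. The transforms are therefore $c$-separated, and (8) with $J=\bar H$ gives $cb_n$.

Both constructions in this step remain valid when the dictionary is enlarged to the whole sphere. □

**Lemma 4 (Packing by dictionary subspaces).** *Let $2s\le K<\infty$, $r\ge s$ and $m=3\lceil r\rceil$. Some dictionary of at most $K$ atoms in $\mathbb R^m$ has candidates $P_1,\dots,P_N$ with*

$$N\ge2,\qquad\log N\ge csh,\qquad\|P_i-P_j\|_F^2\ge cs\quad(i\ne j).$$

*Proof.* Put $p=m-s\ge2\lceil r\rceil$ and $k=\min(\lfloor K/s\rfloor,2^{p-1})$. Then $k\ge2$ and $\log k\ge ch$. Take points $u_1,\dots,u_k\in\mathbb R^p$ from (F3), a length-$s$ code $\mathcal W$ from (F2), and independent Haar orthogonal matrices $O_1,\dots,O_s$.

The atoms are the $sk$ vectors $(e_j,O_ju_l)/\sqrt2\in\mathbb R^s\oplus\mathbb R^p$. A word $\omega$ selects $s$ atoms that span the graph of the matrix $W_\omega=[O_1u_{\omega_1},\dots,O_su_{\omega_s}]$. Let $P_\omega$ project onto this graph. Distinct words satisfy $\|W_\omega-W_{\omega'}\|_F^2\ge s/32$.

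For fixed $\omega$, the columns of $W_\omega$ are independent and uniform on the sphere. Multiplying them by independent $\chi_p$ variables gives a standard Gaussian matrix. By Jensen's inequality,

$$\mathbb E\|W_\omega\|_{\rm op}\le\frac{\sqrt p+\sqrt s}{\mathbb E\chi_p}\le3.$$

By Markov's inequality and averaging, some choice of the $O_j$ gives $\|W_\omega\|_{\rm op}\le12$ for at least three quarters of the words. Keep these words. Their number is at least $\max(2,|\mathcal W|^{1/2})$, so $\log N\ge csh$.

The graph of a matrix $W$ and its orthogonal complement have orthonormal bases

$$\begin{pmatrix}I\\W\end{pmatrix}(I+W^\top W)^{-1/2},\qquad\begin{pmatrix}-W^\top\\I\end{pmatrix}(I+WW^\top)^{-1/2}.$$

For two retained words with matrices $W$ and $W'$, it follows that

$$\frac{\|P_\omega-P_{\omega'}\|_F}{\sqrt2}=\big\|(I+W'W'^\top)^{-1/2}(W-W')(I+W^\top W)^{-1/2}\big\|_F\ge\frac{\|W-W'\|_F}{145}.\qquad\square$$

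### A.6 Proof of Proposition 2

*Proof.* Let $Y=0$ and $\rho^2=\frac1{64}\min(1,d/n)$. Let $X$ be centered Gaussian with $\Sigma_{22}=\Sigma_{33}=1/4$ and $\Sigma_{23}=\Sigma_{32}=\rho$. All other entries of $\Sigma$ are those of the identity. With $P_l=e_le_l^\top$, we have $\mathcal C(P_1)=0$ and $\mathcal C(P_2)=\rho^2$, and the law belongs to $\mathfrak M(d,0)$. Both atoms allow zero empirical loss, so the penalty alone decides between them.

The sample covariance $\widehat\Sigma$ is distributed as $n^{-1}$ times a sum of $n-1$ independent Gaussian outer products. Hence, for $l=1,2$ and with independent chi-square variables,

$$\sum_{j\ge4}\widehat\Sigma_{lj}^2\overset{d}=\Sigma_{ll}\,\frac{\chi^2_{n-1}\,\chi^2_{d-3}}{n^2}=\{\Sigma_{ll}+o_p(1)\}\frac dn.$$

Also $\widehat\Sigma_{21}^2+\widehat\Sigma_{23}^2\le2\rho^2+O_p(1/n)$. The plug-in penalty is therefore at least $\{1+o_p(1)\}d/n$ at $P_1$, and at most $\{\frac14+\frac1{32}+o_p(1)\}d/n$ at $P_2$. With probability tending to one it selects $P_2$, whose excess objective is at least $\lambda\rho^2$.

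For the cross-fitted penalty, Lemmas 2 and 3 bound the error at both candidates by $O_p(\rho/\sqrt n+\sqrt d/n)$. This is $o_p(\rho^2)$ when $d\to\infty$ and $d=o(n^2)$. So $P_1$ is selected with probability tending to one. □
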